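# ON STARTING NEWTON'S METHOD IN A SMOOTH LEVEL SET OF THE MULTI-FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Görner and Kanzow solve the Fermat-Weber problem by Newton's method, started at a point whose level set contains no point of nondifferentiability. We show that Newton's method converges from every such point in the Euclidean multi-facility problem too. We then study the bit complexity of finding one, for planar instances with unit weights and integer anchors. If each facility has at most four neighbours (anchors included), polynomial time suffices to compute such a point or to detect that none exists. With five neighbours, even for one fixed set of anchors, every rational point of this kind may need $2^{\Omega(k)}$ bits, where $k$ is the number of facilities, and deciding existence is PosSLP-hard. The exponent is optimal up to a constant factor.

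**Key Words:** Multi-facility location problem, Fermat-Weber problem, Newton method, coincidence conditions, bit complexity, PosSLP

## 1 Introduction

The subject of this paper is the *multi-facility location problem*

$$\min_{x=(x_1,\dots,x_k)}\ f(x):=\sum_{e\in E}\omega_e\|r_e(x)\|. \tag{1}$$

Here $E$ is the edge set of a simple graph whose vertices are $k$ *facilities* $x_i\in\mathbb R^n$ and some fixed *anchors* in $\mathbb R^n$. The weights $\omega_e$ are positive, and $r_e(x)=A_ex-b_e$ is the difference of the two endpoints of $e$. We assume that every edge contains a facility and that every facility is joined to an anchor by a path. The *degree* of a facility counts all its edges, including those to anchors. An edge is *degenerate* at $x$ if $r_e(x)=0$. For $k=1$, (1) is the Fermat-Weber problem.

We call $x^0$ *admissible* if no edge is degenerate at any point of the level set $\mathcal L(x^0):=\{x\mid f(x)\le f(x^0)\}$. For $k=1$, a simple test decides whether an anchor is optimal. If none is, an explicit formula gives an admissible point, see [3]. Görner and Kanzow [9] proved that the ordinary Newton method with the Armijo rule converges from this point, with a quadratic local rate. They close by asking how their method might be adapted to several facilities. We investigate the most direct adaptation: find an admissible point of (1), then run Newton's method.

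Much is known about degenerate edges in (1). Coincidence conditions and tests are given in [7, 13, 18], and the projected Newton methods in [5, 16] treat degenerate edges by active sets. Planar Steiner topologies admit geometric constructions [11, 14], and explicit formulas for small instances appear in [20]. Moreover, (1) can be solved approximately in polynomial time [21]. On the negative side, solutions need not be expressible by radicals [2]. That happens already for $k=1$, however, so it is no obstacle to the initialization.

We show that the Newton phase extends to (1) in full generality. The initialization, for planar instances with unit weights and integer anchors, has a sharp threshold:

- For degrees at most four, it can be carried out in polynomial time (Theorem 3.5).
- For degrees at most five, there are instances which have admissible points, but every rational one has $2^{\Omega(k)}$ bits. The facilities form a tree, and the anchors come from a fixed set (Theorem 5.1). The exponent has the right order (Proposition 3.4).
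- For degrees at most five and the same anchors, it is PosSLP-hard to decide whether an admissible point exists (Theorem 5.4). Thus an exact coincidence test can determine the sign of any integer given by an arithmetic circuit.

The closest results we know concern semidefinite programs. Khachiyan's example forces solutions of exponential length by repeated squaring, see [17], and Tarasov and Vyalyi [19] reduce the comparison of arithmetic circuits to semidefinite feasibility. We borrow both ideas. We also use the idea of letting a curved function imitate a square at a very small scale, cf. [15]. In those works the squaring is imposed by constraints, whereas (1) has none, and in our setting only the graph can be chosen. The new ingredient is a facility which passes a displacement on to its neighbour to second order but not to first order. To our knowledge, neither lower bound was previously known for the planar problem, even with arbitrary weights and anchors.

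Section 2 collects some tools, and Section 3 contains the positive results. Section 4 constructs the hard instances, from which Section 5 derives the lower bounds. Section 6 discusses their scope.

Notation: $\|\cdot\|$ is the Euclidean norm, and $u^\perp$ is the rotation of $u\in\mathbb R^2$ by a right angle. An instance has *$\tau$-bit data*, $\tau\ge1$, if all weights and anchor coordinates are integers of modulus at most $2^\tau$. Running times refer to the Turing model.

## 2 Preliminaries

Define

$$f^*:=\min f,\qquad f_e:=\min\{f(x)\mid r_e(x)=0\},\qquad \Delta:=\min_{e\in E}f_e-f^*.$$

We begin with some elementary facts.

**Proposition 2.1.**

*(a) The level sets of $f$ are compact. The minima $f^*$ and $f_e$ are attained with all facilities in any given box that contains the anchors.*

*(b) $f^*=\max\{-\sum_e b_e^Ty_e\mid \sum_eA_e^Ty_e=0,\ \|y_e\|\le\omega_e\text{ for all }e\}$.*

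*(c) A point $x^0$ is admissible if and only if $f(x^0)<f^*+\Delta$. Such points exist if and only if no solution of (1) has a degenerate edge.*

Part (a) holds because every facility is connected to an anchor and the projection onto a box is nonexpansive. Part (b) follows from the Cauchy-Schwarz inequality and the condition $0\in\partial f(x^*)$ at a solution $x^*$. Part (c) follows from (a).

The next result is the classical solution of Fermat's three-point problem, see [8, 14].

**Proposition 2.2.** *Let $a,a',a''$ be the vertices of an equilateral triangle in the plane. Then*

$$\|x-s\|+\|s-a\|+\|s-a'\|\ge\|x-a''\|\qquad\text{for all }x,s\in\mathbb R^2.$$

*Suppose that the line through $a,a'$ strictly separates $x$ from $a''$, and that all angles of the triangle $x,a,a'$ are less than $120^\circ$. Then equality holds for exactly one $s$, which lies in the interior of this triangle.*

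We also need the quadratic case of the main theorem in [12].

**Proposition 2.3.** *Let a nonempty, compact and connected subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $J$ polynomial equations and weak inequalities, and let $P$ be a further polynomial. Suppose that all these polynomials have degree at most two and integer coefficients of modulus at most $Q$, where $Q\ge2\nu+2J$. Then the minimum of $P$ on this set is zero or has modulus at least $(2^{4+\nu/2}Q)^{-\nu4^\nu}$.*

The following observation localizes level sets.

**Lemma 2.4.** *Let $\varphi$ be convex, and strongly convex with modulus $\mu$ on the closed ball of radius $\rho$ around $\bar x$. If $\varphi$ has a subgradient of norm at most $\eta<\mu\rho/2$ at $\bar x$, then $\varphi(x)\le\varphi(\bar x)$ implies $\|x-\bar x\|\le2\eta/\mu$.*

*Proof.* On the ball we have $\varphi(x)\ge\varphi(\bar x)-\eta\|x-\bar x\|+\frac\mu2\|x-\bar x\|^2$. This proves the claim there and gives $\varphi>\varphi(\bar x)$ on the boundary. By convexity, $\varphi>\varphi(\bar x)$ outside the ball as well. □

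Finally, a *straight-line program* defines integers $I_0=1,I_1,\dots,I_s$, each later one being the sum, difference or product of two earlier ones. The problem PosSLP asks whether $I_s>0$. It was introduced in [1], where it is shown to capture polynomial time with exact unit-cost arithmetic on discrete inputs. No polynomial-time algorithm for it is known.

## 3 Algorithm and Convergence

The method below takes an instance with integer data and a rational number $\delta>0$ for which it is known that $\Delta=0$ or $\Delta\ge\delta$. Its Newton phase is that of [9].

**Algorithm 3.1.** *(Newton's Method for the Multi-Facility Problem)*

*(S.0) Compute a rational $\tilde\Delta$ with $|\tilde\Delta-\Delta|\le\delta/4$. If $\tilde\Delta<\delta/2$, report that there is no admissible point and STOP. Otherwise compute a rational $x^0$ with $f(x^0)\le f^*+\delta/2$, fix $\alpha\in(0,1/2)$, and put $j:=0$.*

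*(S.1) Put $d^j:=-\nabla^2f(x^j)^{-1}\nabla f(x^j)$.*

*(S.2) Let $t_j$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x^j+td^j)\le f(x^j)+\alpha t\nabla f(x^j)^Td^j$.*

*(S.3) Put $x^{j+1}:=x^j+t_jd^j$, increase $j$ by one, and return to (S.1).*

Step (S.0) is correct by Proposition 2.1(c). Each of the numbers $f^*$ and $f_e$ is the minimum of an explicit convex Lipschitz function over a box (for $f_e$, eliminate one facility). Hence the ellipsoid method [10] performs (S.0) in time polynomial in the encoding lengths of the instance and of $\delta$.

The Newton steps are well defined by the following extension of [9, Proposition 3.2].

**Proposition 3.2.** *If $x^0$ is admissible, then $\nabla^2f$ is positive definite on $\mathcal L(x^0)$.*

*Proof.* Let $x\in\mathcal L(x^0)$ and $u_e:=r_e(x)/\|r_e(x)\|$. Then

$$d^T\nabla^2f(x)d=\sum_e\frac{\omega_e}{\|r_e(x)\|}\big(\|A_ed\|^2-(u_e^TA_ed)^2\big).$$

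Suppose that this vanishes for some $d\ne0$. Then $A_ed=\lambda_er_e(x)$ with scalars $\lambda_e$, and so

$$f(x+td)=\sum_e\omega_e\|r_e(x)\|\,|1+t\lambda_e|.$$

This function of $t$ is piecewise linear and coercive, so it attains its minimum at a breakpoint $t=-1/\lambda_e$. The corresponding point lies in $\mathcal L(x^0)$ and has a degenerate edge, a contradiction. □

**Theorem 3.3.** *From every admissible $x^0$, the iteration (S.1)–(S.3) converges to the unique solution of (1), and the local rate is quadratic.*

*Proof.* The function $f$ is smooth on the open convex set $\{f<f^*+\Delta\}$, which contains the compact set $\mathcal L(x^0)$. By Proposition 3.2, its Hessian is uniformly positive definite, bounded and Lipschitz continuous on $\mathcal L(x^0)$. Under these conditions the assertion is the standard convergence theorem for the damped Newton method [4, Section 9.5.3]. □

Everything therefore depends on the size of $\Delta$. We first give a general bound.

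**Proposition 3.4.** *For $\tau$-bit data, either $\Delta=0$ or $\log_2(1/\Delta)\le\tau2^{O(n|E|)}$. In the second case there is a rational admissible point with $\tau2^{O(n|E|)}$ bits. For $n=2$ and degrees at most five, this is $\tau2^{O(k)}$.*

*Proof.* Choose $e_0$ with $f_{e_0}=f^*+\Delta$. By Proposition 2.1, $\Delta$ is the minimum of $\sum_e(\omega_et_e+b_e^Ty_e)$ subject to

$$r_{e_0}(x)=0,\quad \|x\|_\infty\le2^\tau,\quad 0\le t_e\le n2^{\tau+1},\quad \|r_e(x)\|^2\le t_e^2,\quad \sum_eA_e^Ty_e=0,\quad \|y_e\|^2\le\omega_e^2.$$

The feasible set is compact and convex. Since $k\le|E|$, there are $O(n|E|)$ variables and constraints, and the coefficients are $O(n4^\tau)$. Proposition 2.3 gives the bound on $\Delta$. As $f$ has Lipschitz constant at most $2\sum_e\omega_e$, rounding a solution gives the required point. □

For small degrees, the gap is far larger. The proof uses Maxwell's formula for the length of a network in equilibrium, cf. [8].

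**Theorem 3.5.** *Consider planar instances with $\tau$-bit data, unit weights and degrees at most four. Put $\nu:=2k+1$ and $Q:=64k4^\tau$. Then $\Delta=0$ or $\Delta\ge(\nu Q)^{-4\nu-3}$. Consequently, (S.0) finds an admissible point, or detects that none exists, in polynomial time.*

*Proof.* Let $\Delta>0$. The solution $x^*$ is then admissible, so $\nabla^2f(x^*)$ is positive definite. Identify $\mathbb R^2$ with $\mathbb C$ and put $u_e:=r_e(x^*)/|r_e(x^*)|$.

At each facility, the unit vectors pointing to its neighbours sum to zero. They are not all parallel, since the Hessian is positive definite. Hence there are either three of them, at angles of $120^\circ$, or four, forming two opposite pairs. Split each facility of degree four into two vertices, one for each pair, and split each anchor into leaves.

In a connected component $\mathcal C$ of the resulting graph, we have $u_e=u\zeta_e$ with a common unit number $u$ and sixth roots of unity $\zeta_e$. Consider

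$$w:=u\sum_{e\in\mathcal C}|r_e(x^*)|=\sum_{e\in\mathcal C}\bar\zeta_e\,r_e(x^*)\ne0.$$

In the last sum, the position of every vertex other than a leaf has coefficient zero, by equilibrium. So $w$ is a sum of at most $4k$ anchors, each multiplied by a sixth root of unity. Thus $r_e(x^*)$ is parallel to the nonzero vector $d_e:=2\zeta_ew$, whose two coordinates lie in $\mathbb Z[\sqrt3]$, and $\|d_e\|\le Q$.

Choose $e_0$ and $x'$ with $r_{e_0}(x')=0$ and $f(x')=f^*+\Delta$. Define a linear map on $\mathbb R^{2k}\times\mathbb R$ by

$$S(x,t):=\Big(\big((d_e^\perp)^T(A_ex-tb_e)\big)_{e\in E},\ A_{e_0}x-tb_{e_0}\Big).$$

If $S(x,t)=0$, then $x-tx^*$ lies in the kernel of $\nabla^2f(x^*)$. So $x=tx^*$, and $tr_{e_0}(x^*)=0$ forces $t=0$. Hence $S$ has a nonsingular $\nu\times\nu$ submatrix $S_0$.

The entries of $S_0$ lie in $\mathbb Z[\sqrt3]$. They and their conjugates under $\sqrt3\mapsto-\sqrt3$ are bounded by $Q$. The product of $\det S_0$ with its conjugate is a nonzero integer, so $|\det S_0|\ge(\nu Q)^{-\nu}$. The least singular value of $S_0$ is therefore at least $(\nu Q)^{-2\nu}$.

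For $r\in\mathbb R^2$ we have $((u_e^\perp)^Tr)^2\le2\|r\|(\|r\|-u_e^Tr)$. Moreover, $\sum_eu_e^Tr_e(x')=f^*$ because $\sum_eA_e^Tu_e=0$. Placing all facilities at an anchor that has an edge shows that $f(x')\le Q$. Altogether,

$$(\nu Q)^{-4\nu}\le\|S(x',1)\|^2\le2Q^3\sum_e\big(\|r_e(x')\|-u_e^Tr_e(x')\big)=2Q^3\Delta.\qquad\square$$

## 4 Networks of Degree Five

From now on, $n=2$ and all weights equal one. We first allow some irrational anchors and remove them at the end of the section.

Let $v_\ell:=(1,0)$ for even $\ell$ and $v_\ell:=(0,1)$ for odd $\ell$. Every facility will have a *base point* $b\in\mathbb Z^2$. For $u\in\{\pm v_0,\pm v_1\}$, we use two ways of pulling it in direction $u$:

- A *tie* is an edge to the anchor $b+u$.
- A *fork* is a pair of edges to the anchors $b+(1+\sqrt3)\big(\frac12u\pm\frac{\sqrt3}2u^\perp\big)$.

At $b$, both have gradient $-u$. Their Hessians at $b$ are the diagonal matrices

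$$u^\perp(u^\perp)^T\qquad\text{and}\qquad\kappa\big(3uu^T+u^\perp(u^\perp)^T\big),\quad\kappa:=\frac1{2(1+\sqrt3)}. \tag{2}$$

There are three types of facilities, each of degree five.

- A *link* has a level $\ell$ and a sign $\sigma=\pm1$. Its base point is $u=-\sigma v_\ell$. It has a tie and a fork in direction $u$, and edges to two vertices based at the origin, called its *ends*.
- A *junction* is based at the origin. It is an end of three links of the same level, with base points $u,u,-u$, and has a fork in direction $-u$.
- A *squarer* is based at the origin. It is an end of an *input link* of level $\ell-1$ with base point $u$, and of an *output link* of level $\ell$ with base point $u'$. It has a tie in direction $-u$ and a fork in direction $-u'$. One of the two links may be missing. The edge to it is then replaced by a tie in direction $u:=-v_{\ell-1}$ or $u':=-v_\ell$, respectively.

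A *simple module* is a single link of sign $+1$, with one end called its *entry* and the other its *exit*. A *large module* arises from a simple one in six rounds. In each round, every free end becomes a junction carrying two new links of the same level and of opposite signs. A large module thus consists of two complete binary trees, with 64 entries on one side and 64 exits on the other. Among its *exit links*, 32 have each sign.

A *network of depth $D\ge1$* consists of modules of levels $0,\dots,D$, subject to the following rules.

1. Level 0 is one simple module. As the only exception to the ends being based at the origin, its entry is the anchor $(N-1,1)$, where $N$ is a large integer.
2. Every exit of level $D$ is the anchor $0$.
3. Every other entry or exit is a squarer. An exit of level $\ell-1$ and an entry of level $\ell$ may share their squarer.

The network *begins with a chain of length $D_0\ge1$* if each of the levels $0,\dots,D_0$ is one simple module and consecutive ones share a squarer.

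Let $g$ be the objective function of a network and $\bar x$ the vector of its base points. At $\bar x$, the gradient vanishes for every facility except the link of level 0, where it equals $(1,0)-(N,1)/\sqrt{N^2+1}$. Hence

$$\|\nabla g(\bar x)\|\le1/N. \tag{3}$$

Put $\mu:=\kappa/2$. Fix $\rho\in(0,1/4]$ so small that the following hold:

- Within distance $\rho$ of the base point, a fork and a pair of perpendicular ties each have Hessian at least $\mu I$.
- For $\|x\|\le\rho$, all angles of the triangle $x,(1,1),(0,2)$ are less than $120^\circ$. (For $x=0$ they are $45^\circ,90^\circ,45^\circ$.)

On the ball $\|x-\bar x\|\le\rho$, the function $g$ is then strongly convex with modulus $\mu$, and all edges have length at least $1/2$.

All constants below, including those in $O(\cdot)$, are independent of the network and of $N$. Vector remainders are measured in the maximum norm. We assume $N\ge N_0$, where the absolute constant $N_0\ge16$ is enlarged finitely many times.

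By (3) and Lemma 2.4, $g$ has a unique minimizer $\hat x=\bar x+\xi$, and

$$\|\xi\|\le2/(\mu N). \tag{4}$$

We assign a level to each scalar variable. Both coordinates of a link or junction get the level of its module. For a squarer between levels $\ell-1$ and $\ell$, write its position as $pv_{\ell-1}+qv_\ell$. Then $q$ gets level $\ell-1$ and $p$ gets level $\ell$.

Let $\xi_\ell$ and $\nabla_\ell g$ be the parts of $\xi$ and $\nabla g$ of level $\ell$, and put $M_\ell:=\|\xi_\ell\|_\infty$ and $M_{D+1}:=0$. The *signal* of a link $i$ of level $\ell$ is its sideways displacement $z_i:=v_{\ell+1}^T\hat x_i$.

Our first result says that nothing passes between levels to first order.

**Lemma 4.1.** *There is a constant $B\ge1+4/\mu$ such that*

$$M_\ell\le BM_{\ell-1}^2\le M_{\ell-1}\quad(1\le\ell\le D),\qquad BM_\ell\le N^{-2^{\ell-1}}\quad(0\le\ell\le D).$$

*Proof.* At $\bar x$, an edge between a link of level $\ell$ and another facility has length one and is parallel to $v_\ell$. Its contribution to the Hessian form is the squared difference of the $v_{\ell+1}$-coordinates of its endpoints. Both of these coordinates have level $\ell$. Ties, forks and edges to the anchor $0$ contribute only diagonal entries.

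Hence $\nabla^2g(\bar x)$ is block diagonal with respect to the levels. For $\ell\ge1$, its block $H_\ell$ is a graph Laplacian plus a diagonal matrix with entries at least $\kappa$, by (2). Diagonal dominance gives

$$\|H_\ell^{-1}\|_\infty\le1/\kappa. \tag{5}$$

Each variable occurs in five terms of $g$. Each term involves at most two consecutive levels, and its derivatives of any fixed order are uniformly bounded on our ball. Taylor expansion of $\nabla_\ell g(\hat x)=0$ therefore yields, with a constant $C_0$,

$$M_\ell\le C_0\big(M_{\ell-1}^2+M_\ell^2+M_{\ell+1}^2\big)\qquad(1\le\ell\le D).$$

By (4), we may assume that all $M_\ell\le1/(4C_0)$. If $M_{\ell+1}\le M_\ell$, it follows that $M_\ell\le2C_0M_{\ell-1}^2\le M_{\ell-1}$. Downward induction from $M_{D+1}=0$ proves this for all $\ell\ge1$.

Put $B:=\max\{2C_0,1+4/\mu\}$. For large $N$ we have $BM_0\le N^{-1/2}$ by (4). Together with $BM_\ell\le(BM_{\ell-1})^2$, this gives all the assertions. □

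We next compute what is transmitted to second order.

**Lemma 4.2.** *There is a constant $C$ with the following property. Let $o$ be an exit link of a module of level $\ell\ge1$. Then*

$$\Big|z_o-c\sum_i\sigma_iz_i^2\Big|\le CM_{\ell-1}^3, \tag{6}$$

*where $i$ runs through the input links of the squarers at the entries of this module, and $\sigma_i$ is the sign of $i$. The number $c>0$ depends only on the type of the module and on whether $\ell=D$. Moreover,*

$$M_\ell\le C\big(\max_iz_i^2+M_{\ell-1}^3\big), \tag{7}$$

*where the maximum is over all links of level $\ell-1$.*

*Proof.* Write $M:=M_{\ell-1}$. Let $x'$ arise from $\hat x$ by resetting all variables of level at least $\ell$ to their base values. Between $x'$ and $\hat x$, the Hessian rows of level $\ell$ differ from those at $\bar x$ by $O(M)$. Since $M_{\ell+1}\le M_\ell=O(M^2)$, we obtain

$$0=\nabla_\ell g(\hat x)=\nabla_\ell g(x')+H_\ell\xi_\ell+O(M^3). \tag{8}$$

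In $x'$, a squarer between levels $\ell-1$ and $\ell$ lies at $qv_\ell$, so it has moved along the edge to its output link. All edges at links of level $\ell$ therefore have the same directions as in $\bar x$. Thus $\nabla_\ell g(x')$ can be nonzero only in the $p$-components of these squarers.

Consider one such component. The output edge, or the tie replacing it, contributes zero. So does the fork, by symmetry. If the input link is missing, the two opposite ties cancel. Otherwise, let the input link have sign $\sigma$ and position $(t-\sigma)v_{\ell-1}+zv_\ell$. The edge to it and the opposite tie contribute

$$\frac{\sigma-t}{\sqrt{(\sigma-t)^2+(z-q)^2}}-\frac{\sigma}{\sqrt{1+q^2}}=-\frac\sigma2\,z(z-2q)+O(M^3). \tag{9}$$

The terms of $g$ that contain $q$ involve only levels $\ell-1$ and $\ell$. By (2), the equation $\partial g(\hat x)/\partial q=0$ therefore reads

$$(2+3\kappa)q-z=O(M^2). \tag{10}$$

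So (9) equals $-\gamma\sigma z^2+O(M^3)$ with $\gamma:=3\kappa/(4+6\kappa)>0$. Now (5) and (8) give

$$\xi_\ell=\gamma H_\ell^{-1}h+O(M^3),$$

where $h$ has the entry $\sigma_iz_i^2$ in the $p$-component of the squarer with input link $i$, and zeros elsewhere. This proves (7).

The $v_{\ell+1}$-coordinates of the links, junctions and adjacent squarers of one module form an irreducible block of $H_\ell$. This block is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. By the Neumann series, its inverse is entrywise positive.

The block does not depend on the signs of the links, nor on whether the adjacent squarers have their second link. It is invariant under the automorphisms of the two binary trees, and these act transitively on pairs consisting of an entry and an exit. So the element of the inverse that connects an entry squarer with an exit link is the same for all such pairs. Taking $c$ to be $\gamma$ times this element proves (6). □

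Along a chain, the signal never vanishes.

**Lemma 4.3.** *There is a constant $K$ such that, if the network begins with a chain of length $D_0$, the signals $z_0,\dots,z_{D_0}$ of its links satisfy $z_\ell>0$ and $M_\ell\le Kz_\ell$.*

*Proof.* By (2) and (4), stationarity with respect to $z_0$ gives

$$(2+\kappa)z_0-q=1/N+O(N^{-2}),$$

where $q$ belongs to the first squarer. With (10), we get $z_0\ge1/(3N)$ for large $N$. Hence $M_0\le6z_0/\mu$.

Let $c_*$ be the least of the four possible values of $c$, and put $K:=\max\{6/\mu,4C/c_*\}$. If the claim holds for $\ell-1$, then $M_{\ell-1}^3\le2K^2z_{\ell-1}^2/(\mu N)$. For large $N$, independently of $\ell$, (6) and (7) yield $z_\ell\ge\frac12c_*z_{\ell-1}^2$ and $M_\ell\le2Cz_{\ell-1}^2$. This is the claim for $\ell$. □

We now turn a network into its *completed instance* in two steps.

First, choose an exit link $o$ of level $D$, with base point $u$. Replace its edge to the anchor $0$ by an edge to a new facility $y$, the *detector*. The detector is based at the origin and has three more edges: ties in the directions $-u$ and $v_{D+1}$, and an edge to the anchor $0$.

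Second, remove the forks. For a fork in direction $u$ at a facility with base point $b$, and for each $w=\pm u^\perp$, add an *auxiliary facility* joined to that facility and to the anchors $b+u+w$ and $b+2w$. This is Melzak's replacement [14] in reverse.

The completed instance has degrees at most five, and all its anchors lie in

$$\mathcal A_N:=\{-2,\dots,2\}^2\cup\{(N-1,1)\}.$$

**Proposition 4.4.** *The completed instance has a unique solution, at which only the edge from the detector to the anchor $0$ can be degenerate. Admissible points exist if and only if $z_o>0$. In that case, the positions $x^0$ of the network facilities and $y^0$ of the detector in any admissible point satisfy*

$$y^0\ne0,\qquad\|(x^0-\hat x,\,y^0)\|\le4z_o/\mu.$$

*Proof.* Let $G(x,y)$ be the objective function after the first step. Then $G(x,0)=g(x)+2$, and $G$ is strongly convex with modulus $\mu$ within distance $\rho$ of $(\bar x,0)$. We have

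$$\partial G(\hat x,0)=\{0\}\times\{w-R\mid\|w\|\le1\},\qquad R:=\frac{\hat x_o}{\|\hat x_o\|}-u+v_{D+1}.$$

Write $\hat x_o/\|\hat x_o\|=u\cos\theta+v_{D+1}\sin\theta$ with $|\theta|<\pi/2$. Then $\theta$ has the sign of $z_o$, and $|\theta|\le2|z_o|$. The identity

$$\|R\|^2-1=4\sin\tfrac\theta2\,\big(\sin\tfrac\theta2+\cos\tfrac\theta2\big)$$

shows that $(\hat x,0)$ minimizes $G$ if and only if $z_o\le0$.

Also $\|R\|\le1+|\theta|$, so there is a subgradient of norm at most $2|z_o|$. For large $N$, Lemma 2.4 applies on the ball of radius $\rho/2$ around $(\hat x,0)$ and gives

$$G(x,y)\le G(\hat x,0)\quad\Longrightarrow\quad\|(x-\hat x,y)\|\le4|z_o|/\mu. \tag{11}$$

Hence $G$ has a unique minimizer $(x^*,y^*)$, at which all edges except that from $y$ to $0$ have length at least $1/2$. If $y^*=0$, then $x^*=\hat x$. Therefore $y^*=0$ if and only if $z_o\le0$.

Now let $f(x,y,s)$ be the completed objective function, where $s$ collects the auxiliary facilities. The points $(1,1)$, $(0,2)$ and $(1+\sqrt3)(\frac12,\frac{\sqrt3}2)$ form an equilateral triangle. By Proposition 2.2, $f(x,y,s)\ge G(x,y)$ everywhere. For $\|x-\bar x\|\le\rho$, equality holds for exactly one $s=s(x)$, and no edge at an auxiliary facility is then degenerate.

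So $(x^*,y^*,s(x^*))$ is the unique solution, and Proposition 2.1(c) gives the existence criterion. An admissible point $(x^0,y^0,s^0)$ has $y^0\ne0$ and satisfies

$$G(x^0,y^0)\le f(x^0,y^0,s^0)<f(\hat x,0,s(\hat x))=G(\hat x,0).$$

The last assertion thus follows from (11). □

## 5 Lower Bounds

A chain alone gives the unconditional lower bound.

**Theorem 5.1.** *There is an integer $N_0$ such that, for all integers $N\ge N_0$ and $D\ge1$, some planar instance with unit weights and anchors in $\mathcal A_N$ has the following properties:*

*(a) It has $k=6D+4$ facilities. They have degrees at most five and induce a tree.*

*(b) Admissible points exist.*

*(c) Every admissible point has a coordinate $t$ with $0<|t|\le N^{-2^{D-1}}$. In particular, every rational admissible point has a denominator with at least $2^{(k-10)/6}\log_2N$ bits.*

*Proof.* Complete the network of depth $D$ that is a chain of length $D$. Its $D+1$ links, $D$ squarers and the detector form a path. Each link and each squarer carries two auxiliary facilities. This proves (a).

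Lemma 4.3 gives $z_D>0$, so (b) follows from Proposition 4.4. The same proposition and Lemma 4.1 show that every admissible point satisfies

$$0<\|y^0\|\le4z_D/\mu\le BM_D\le N^{-2^{D-1}}.\qquad\square$$

For $N=N_0$, the anchor set is fixed. For $N=2^\tau\ge N_0$, Theorem 5.1 and Proposition 3.4 together show that the worst-case length of a shortest rational admissible point is $\tau2^{\Theta(k)}$ for planar instances of degree at most five.

Floating-point numbers do not avoid this bound. After translating the instance by $(1,1)$, the critical coordinate is $1+t$, which needs a mantissa of at least $2^{D-1}\log_2N$ binary digits.

The example also has consequences in exact arithmetic. One might try to reach an admissible point through the hyperboloid approximation [6],

$$F_\varepsilon(x):=\sum_e\big(\|r_e(x)\|^2+\varepsilon^2\big)^{1/2},\qquad\varepsilon>0.$$

**Corollary 5.2.** *Consider the instances of Theorem 5.1, and put $\delta_D:=N^{-2^{D-1}}$.*

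*(a) The Hessian of $f$ at the solution has condition number at least $1/(6\delta_D)$.*

*(b) If a minimizer of $F_\varepsilon$ is admissible, then $\varepsilon\le32\delta_D$.*

*Proof.* (a) We have $0<\|y^*\|\le\delta_D$. Moving the detector perpendicularly to $y^*$ gives curvature at least $1/\delta_D$. Moving it along $y^*$ gives curvature at most 6, since its other three edges have length at least $1/2$.

(b) At an admissible point, $\|y\|\le\delta_D$ and $|v_{D+1}^Tx_o|\le(1+4/\mu)z_D\le\delta_D$. Consider the $v_{D+1}$-component of $\nabla_yF_\varepsilon=0$. The tie in direction $v_{D+1}$ contributes at least $1/(4+2\varepsilon)$ in modulus. The other three edges together contribute at most $4\delta_D/\varepsilon$. Hence $\varepsilon\le16\delta_D+8\delta_D\varepsilon$, and $\delta_D\le1/16$ gives the claim. □

Thus, if $\varepsilon$ starts at one and is reduced by a fixed factor in each round, $2^{\Omega(k)}$ rounds pass before the smoothed minimizer becomes admissible.

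We turn to the existence question. A *square circuit* has layers $0,\dots,T$ of gates with integer values. Layer 0 is one gate of value 1. A gate $h$ of layer $j\ge1$ has the value

$$Z_h=\sum_i\sigma_iZ_i^2,\qquad\sigma_i=\pm1,$$

where the terms come from layer $j-1$ and may be repeated. Each sum has at most 32 terms, and each gate occurs in at most 32 terms altogether. Layer 1 is one gate with one positive term. Layer $T$ is one gate, the *output*.

As in [19], products can be expressed by squares.

**Lemma 5.3.** *From a straight-line program one can construct, in polynomial time, a square circuit whose output is positive if $I_s>0$ and negative otherwise.*

*Proof.* By appending the computation of $2I_s-1$, we may assume that $I_s\ne0$. A *register* of a layer is a signed sum of at most two squares of its gates. For $j=0,\dots,s$, layer $j+1$ will have registers $R_i$ and $U_i$, $0\le i\le j$, with values $\Lambda_jI_i$ and $\Lambda_j$ for some $\Lambda_j>0$. For $j=0$, both registers are the square of the only gate, and $\Lambda_0=1$.

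Each register of the next layer is obtained from a pair $(X,Y)$. We create two gates with values $X+Y$ and $X-Y$, and take the register $(X+Y)^2-(X-Y)^2=4XY$. The pairs are:

- $(R_i,U_i)$ and $(U_i,U_i)$ for the new $R_i$ and $U_i$, $i\le j$;
- $(U_j,U_j)$ for $U_{j+1}$;
- $(R_a,R_b)$ for $R_{j+1}$ if $I_{j+1}=I_aI_b$, and $(R_a\pm R_b,U_j)$ if $I_{j+1}=I_a\pm I_b$.

This gives the required values with $\Lambda_{j+1}=4\Lambda_j^2$. Each new gate has at most six terms, and each old gate occurs in at most 18. A final gate with value $R_s$ is the output. The circuit has $O(s^2)$ gates. □

Simulating such a circuit behind a long chain gives our last result.

**Theorem 5.4.** *For planar instances with unit weights, degrees at most five and anchors in the fixed set $\mathcal A_{N_0}$, deciding whether an admissible point exists is PosSLP-hard under polynomial-time many-one reductions. This holds even if the solution is known to be unique and only one specified edge can be degenerate there.*

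*Proof.* Take the circuit from Lemma 5.3 and put $N:=N_0$. Let $\Gamma\ge2$ be a constant that is at least $B$, $C$, $K$, $64c$ and $1/c$, for all four values of $c$. Fix an integer $d$ with $2^d>4\log_2\Gamma$, and put $D_0:=T+d$.

Build a network of depth $D_0+T$ that begins with a chain of length $D_0$. The last link of the chain represents the gate of layer 0. Each gate of layer $j\ge1$ is represented by a large module of level $D_0+j$. For each term $\sigma_iZ_i^2$ of a gate $h$, an unused exit of module $i$ whose link has sign $\sigma_i$ shares its squarer with an unused entry of module $h$. Complete this network. The construction takes polynomial time. By Proposition 4.4, it remains to show that $z_o$ has the sign of the output.

Let $\lambda_0:=z_{D_0}$. By Lemmas 4.1 and 4.3,

$$0<\lambda_0\le2^{-2^{D_0}}<\Gamma^{-4\cdot2^T},\qquad M_{D_0}\le\Gamma\lambda_0. \tag{12}$$

Let $c_j$ be the constant in (6) for level $D_0+j$, and define

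$$\lambda_j:=c_j\lambda_{j-1}^2,\qquad\beta_0:=\Gamma\lambda_0,\qquad\beta_j:=\Gamma\beta_{j-1}^2.$$

Then $\lambda_j\ge(\lambda_0/\Gamma)^{2^j}$ and $\beta_j=(\Gamma^2\lambda_0)^{2^j}/\Gamma\le\beta_0$. Induction gives $M_{D_0+j}\le\beta_j$ and $\lambda_j|Z_h|\le\beta_j$ for every gate $h$ of layer $j$.

Let $\eta_j$ be the largest value of $|z_i-\lambda_jZ_h|$ over all gates $h$ of layer $j$ and all exit links $i$ of the module of $h$. Then $\eta_0=0$, and (6) yields

$$\eta_j\le64c_j\beta_{j-1}\eta_{j-1}+C\beta_{j-1}^3,\qquad\text{hence}\qquad\frac{\eta_j}{\beta_j}\le\frac{\eta_{j-1}}{\beta_{j-1}}+\beta_{j-1}.$$

It follows that $\eta_T\le T\beta_0\beta_T$. Using (12), we conclude that

$$\eta_T/\lambda_T\le T\lambda_0\Gamma^{3\cdot2^T}<1.$$

So $z_o/\lambda_T$ differs by less than one from the output, which is a nonzero integer. The two numbers therefore have the same sign. □

Both theorems remain true in every dimension $n\ge2$, with the same instances placed in a coordinate plane. Projection onto that plane strictly decreases $f$ unless all facilities already lie in it. Hence the solution is unchanged, and admissible points project to admissible points of the planar instance.

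## 6 Final Remarks

The Newton phase of the method in [9] carries over to the multi-facility problem. For planar instances with unit weights and integer anchors, an explicit rational initialization takes polynomial time up to degree four and can require exponential length from degree five on.

These lower bounds do not conflict with the efficient approximation of (1) in [21]. They also do not say that Newton's method fails from all inadmissible points, and they do not exclude an initialization using polynomially many exact real operations. We leave open whether the existence of an admissible point can be decided in polynomial time with a PosSLP oracle, and whether degree three already causes exponential length for Steiner topologies in $\mathbb R^3$.
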